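\documentclass[11pt,letterpaper]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\SC}{\mathcal S_1}
\newcommand{\hA}{\widehat A}
\newcommand{\hC}{\widehat C}
\newcommand{\hb}{\hat b}
\newcommand{\hq}{\hat q}
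\newcommand{\hlam}{\hat\lambda}

\begin{document}
\title{\Large Optimal linear prediction with functional observations:\\ A short proof by scalar least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Seo on linear prediction in a Hilbert space: the empirical mean squared prediction error (MSPE) of the principal component estimator, truncated by an elbow-like rule, converges to the infimum of the MSPE over all linear predictors. Each coordinate of the target variable is treated as a scalar least squares problem, and the coordinates are then added by dominated convergence. Sample eigenvectors are never compared with population eigenvectors. Unlike the original proof, the argument does not require the infimum to be attained by a bounded operator. It also covers the ridge estimator and estimators that reduce the dimension of the target variable.\\[2pt]
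\noindent\textbf{MSC 2020}: 60G25.\\
\noindent\textbf{Keywords}: Linear prediction; functional data; principal component regression; least squares.
\end{abstract}

\section{Introduction}\label{secintro}
This paper concerns the prediction of a random element $Y_t$ of a Hilbert space $\HH$ by a linear function of another such element $X_t$, given a sample $\{Y_t,X_t\}_{t=1}^T$ from a weakly stationary sequence. The benchmark for any estimator is the minimal mean squared prediction error (MSPE)
\begin{equation}\label{eqinf}
\inf_B \EE\|Y_t-BX_t\|^2,
\end{equation}
where $B$ ranges over the bounded linear operators. An operator attaining the infimum is called an optimal linear prediction operator (OLPO).

If $\HH=\mathbb R$, the least squares slope converges to the OLPO, and so its empirical MSPE converges to \eqref{eqinf}. In infinite dimensions, an OLPO may be impossible to estimate consistently. \citet[Theorem 3.1]{Seo2024} showed that the conclusion about the MSPE nevertheless holds for the regression of $Y_t$ on the leading sample principal components of $X_t$. The only hypotheses are a rule for choosing the number of components and $\sqrt T$-consistency of the sample covariance operators. The closest earlier result known to us is Theorem 2 of \citet{HK2015}. It gives consistency of principal component predictions without conditions on the eigenvalues, in a linear model with a bounded operator and $L^4$-$m$-approximable data.

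Seo's proof fixes an OLPO and shows that the truncated sample covariance of $X_t$ is close in trace norm to its population version. This involves perturbation bounds for the eigenvalues, an argument that the population spectrum has a gap at the random truncation point, estimates of three double sums of inner products between sample and population eigenvectors, and a criterion for convergence in trace norm.

We show that none of these steps is needed. For one coordinate of $Y_t$, the estimator is a least squares coefficient vector. Comparing it with the zero vector shows that its norm is too small for it to overfit. Comparing it with the projection of any fixed vector shows that, in the limit, it fits at least as well as that vector. These two facts prove the theorem for one coordinate. The comparison with zero also supplies the bound needed to add up the coordinates.

Section \ref{secblp} writes the minimal MSPE as a sum over coordinates, and Section \ref{secest} states the theorem and credits the ideas used in its proof. Section \ref{secext} records what else the argument gives, and Section \ref{secconc} concludes. All proofs are in the Appendix.

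\section{Optimal linear prediction in Hilbert space}\label{secblp}
\subsection{Preliminaries}
Throughout, $\HH$ is a real separable Hilbert space with a fixed orthonormal basis $\{e_i\}_{i\ge1}$. We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_{\SC}$ for the trace norm. For a nonnegative self-adjoint $\Gamma$, the latter equals $\tr\Gamma=\sum_i\langle\Gamma e_i,e_i\rangle$. The operator $x\otimes y$ maps $z$ to $\langle x,z\rangle y$, the symbol $\wedge$ denotes a minimum, and $\to_p$ denotes convergence in probability as $T\to\infty$.

The random elements $Y_t$ and $X_t$ have mean zero and finite second moments. From weak stationarity we use only that
\[
C_{YY}=\EE[Y_t\otimes Y_t],\qquad C_{XX}=\EE[X_t\otimes X_t],\qquad C_{XY}=\EE[X_t\otimes Y_t]
\]
do not depend on $t$. As in \citet{Seo2024}, $C_{XX}\neq0$. No other restriction is placed on the ranks or kernels of these operators.

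\subsection{Linear prediction of one coordinate}
For $y,b\in\HH$, the MSPE of $\langle X_t,b\rangle$ as a predictor of $\langle Y_t,y\rangle$ is
\begin{equation}\label{eqq}
q_y(b)=\EE\big(\langle Y_t,y\rangle-\langle X_t,b\rangle\big)^2
=\langle C_{YY}y,y\rangle-2\langle C_{XY}b,y\rangle+\langle C_{XX}b,b\rangle .
\end{equation}
Seo expresses the limit in the theorem through the factorization of \citet[Theorem 1]{Baker1973}: there is a unique bounded operator $R_{XY}$ that vanishes on $\ker C_{XX}$, has range in $(\ker C_{YY})^\perp$, and satisfies $C_{XY}=C_{YY}^{1/2}R_{XY}C_{XX}^{1/2}$. Set
\[
C_{\min}=C_{YY}-C_{YY}^{1/2}R_{XY}R_{XY}^\ast C_{YY}^{1/2},\qquad \Sigma_{\min}=\|C_{\min}\|_{\SC}.
\]
The next proposition translates this definition into the language of \eqref{eqq}, after which $R_{XY}$ plays no further role. It is proved by completing a square, as is Proposition 2.1 of \citet{Seo2024}.

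\begin{proposition}\label{prop1}
For every $y\in\HH$, $\inf_{b}q_y(b)=\langle C_{\min}y,y\rangle$. Consequently $\Sigma_{\min}=\sum_i\inf_b q_{e_i}(b)$, and this number equals \eqref{eqinf}.
\end{proposition}

\section{Estimation}\label{secest}
Define $\hC_{YY}$, $\hC_{XX}$, $\hC_{XY}$ and $\hq_y$ by replacing $\EE$ with $T^{-1}\sum_{t=1}^T$ in Section \ref{secblp}. Write $\hC_{XX}=\sum_j\hlam_j\hat v_j\otimes\hat v_j$, where the $\hat v_j$ are any measurable choice of orthonormal eigenvectors and the list $\hlam_1\ge\hlam_2\ge\cdots$ is continued by zeros. The post-dimension reduction estimator is
\begin{equation}\label{eqA}
\hA=\hC_{XY}\hC_{XX,k_T}^{-1},\qquad\text{where}\quad \hC_{XX,k_T}^{-1}=\sum_{j=1}^{k_T}\hlam_j^{-1}\hat v_j\otimes\hat v_j .
\end{equation}

\begin{assumption}[Elbow-like rule]\label{aselbow}
The number of components is
\begin{equation}\label{eqk}
k_T=J_T\wedge\lfloor\upsilon_T^{-1}\rfloor,\qquad J_T=\max\{j\ge1:\hlam_j\ge\hlam_{j+1}+\tau_T\},
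\end{equation}
with $J_T=1$ if the set is empty. The positive constants $\tau_T$ and $\upsilon_T$ tend to zero, and $\tau_T^{-1},\upsilon_T^{-1}\le\gamma_0T^{\gamma_1}$ for some $\gamma_0>0$ and $\gamma_1\in(0,1/2)$.
\end{assumption}

We take $T$ large enough that $\upsilon_T\le1$. By Lemma \ref{lemelbow}, \eqref{eqA} is well defined unless $\hC_{XX}=0$. In that case, whose probability will tend to zero, we put $\hA=0$.

For a bounded operator $B$, let $\Sigma(B)=T^{-1}\sum_{t=1}^T(Y_t-BX_t)\otimes(Y_t-BX_t)$. Then $\langle\Sigma(B)y,y\rangle=\hq_y(B^\ast y)$, so the empirical MSPE of $B$ is
\begin{equation}\label{eqsum}
\frac1T\sum_{t=1}^T\|Y_t-BX_t\|^2=\|\Sigma(B)\|_{\SC}=\sum_i\hq_{e_i}(B^\ast e_i).
\end{equation}

\begin{definition}
An estimator $\widehat B$ is an asymptotically OLPO if $\|\Sigma(\widehat B)\|_{\SC}\to_p\Sigma_{\min}$.
\end{definition}

The sampling error will be measured by
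\[
\delta_T=\max\big\{\|\hC_{YY}-C_{YY}\|_\infty,\ \|\hC_{XX}-C_{XX}\|_\infty,\ \|\hC_{XY}-C_{XY}\|_\infty\big\}.
\]

\begin{assumption}[Rate of convergence]\label{asrate}
$\delta_T=O_p(T^{-1/2})$.
\end{assumption}

\begin{theorem}[\citealp{Seo2024}, Theorem 3.1]\label{thmmain}
If Assumptions \ref{aselbow} and \ref{asrate} hold, then $\|\Sigma(\hA)\|_{\SC}\to_p\Sigma_{\min}$.
\end{theorem}

The elbow-like rule enters our proof only through two consequences: the last retained eigenvalue is large compared with $\delta_T$, and the first discarded eigenvalue tends to zero. It does not matter whether there is a gap between the two.

\begin{remark}
The devices in the proof have precedents. Bounding the difference between the empirical and population MSPEs as a quadratic form in the covariance error is the method of \citet{GR2004}. Comparison with zero and with a fixed near-minimizer is standard in consistency proofs for ridge-type estimators; see \citet{SC2008} and, for Hilbert-valued responses, \citet{PM2020}. \citet{Bing2020} bound the risk of principal component regression in factor models using the last retained and first discarded sample eigenvalues. \citet{MMS2022} show, through the spectral theory of the associated inverse problem, that a Hilbert-valued response is no harder to regularize than a scalar one. Our contribution is to observe that, applied coordinatewise and combined with a deterministic bound for the elbow-like rule, such elementary comparisons prove Theorem \ref{thmmain} in full.
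\end{remark}

\section{Discussions and extensions}\label{secext}
Nothing in this section is needed for Theorem \ref{thmmain}.

\subsection{A more general result}
The rates in Assumptions \ref{aselbow} and \ref{asrate} are used only to ensure that
\begin{equation}\label{eqweak}
\tau_T\to0\qquad\text{and}\qquad\delta_T/\tau_T\to_p0 .
\end{equation}
A few more lines give convergence of the operator $\Sigma(\hA)$ itself, which is the form in which Seo's proof reaches the theorem.

\begin{corollary}\label{corgeneral}
Let $k_T$ be given by \eqref{eqk}, where \eqref{eqweak} holds and $\upsilon_T\to0$ at any rate. Then $\|\Sigma(\hA)-C_{\min}\|_{\SC}\to_p0$. In particular, $\hA$ is an asymptotically OLPO.
\end{corollary}

This contains Corollary 4.1 of \citet{Seo2024}, in which $\delta_T=O_p(T^{-\beta})$ and $\gamma_1<\beta$.

\subsection{Prediction when no OLPO exists}
Seo's proof uses a bounded operator $A$ with $AC_{XX}=C_{XY}$. Such an operator need not exist (see \citealp{MMS2022}, Section 3.3), even under the assumptions of the theorem. Our proof covers this case, of which the following is an instance.

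\begin{example}
Let $X_t=\sum_{j\ge1}j^{-2}\xi_{tj}e_j$ and $Y_t=\sum_{j\ge1}j^{-1}\xi_{tj}e_j$, with independent standard normal $\xi_{tj}$. The observations are iid with finite fourth moments, so Assumption \ref{asrate} holds. The MSPE of $B$ is $\sum_j\|j^{-1}e_j-j^{-2}Be_j\|^2$, and its infimum is zero. An OLPO would have to satisfy $Be_j=je_j$ for all $j$, which no bounded operator does.
\end{example}

\subsection{Estimation without dimension reduction}
\citet[Section 4.3]{Seo2024} notes that the original argument depends on the slow growth of $k_T$, and leaves estimators without dimension reduction for later study. Our argument makes no use of an upper bound on the rank, and it applies to the ridge estimator as it stands.

\begin{corollary}\label{corridge}
Under \eqref{eqweak}, $\hC_{XY}(\hC_{XX}+\tau_TI)^{-1}$ is an asymptotically OLPO.
\end{corollary}

\subsection{Dimension reduction of the target variable}
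One may also project $Y_t$ before running the regression.

\begin{corollary}\label{cortarget}
Let the conditions of Corollary \ref{corgeneral} hold, and let $\widehat\Pi_Y$ be a random orthogonal projection with $\|(I-\widehat\Pi_Y)C_{YY}^{1/2}\|_\infty\to_p0$. Then $\widehat\Pi_Y\hA$ is an asymptotically OLPO. The condition on $\widehat\Pi_Y$ holds whenever it projects onto the span of the first $\ell_T$ eigenvectors of $\hC_{YY}$ and $\ell_T\to\infty$.
\end{corollary}

The first assertion contains Corollary 4.2 of \citet{Seo2024}. The second answers the question raised after that corollary, with no assumption on the eigenvalues of $C_{YY}$.

\section{Concluding remarks}\label{secconc}
The asymptotic optimality of the post-dimension reduction estimator follows from two least squares comparisons and dominated convergence. Because no OLPO and no population eigenvector appears in the argument, questions of existence, identification and spectral separation do not arise. Like the original theorem, the result gives no rate of convergence.

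\appendix
\section*{Appendix}
\section{Mathematical proofs}
\subsection{Useful lemmas}
We abbreviate $k_T$ to $k$.

\begin{lemma}\label{lemelbow}
Under \eqref{eqk}, $\hlam_k\ge\tau_T\wedge\hlam_1$. If $\tau_T\to0$ and $\upsilon_T\to0$, then $\hlam_{k+1}\to_p0$.
\end{lemma}

\begin{proof}
We have $\hlam_k\ge\hlam_{J_T}$, and either $\hlam_{J_T}\ge\tau_T$ or $J_T=1$. This proves the first claim.

Let $S=\sum_j\hlam_j=T^{-1}\sum_t\|X_t\|^2$. Then $\hlam_j\le S/j$, and $S=O_p(1)$ because $\EE S=\tr C_{XX}$. If $k<J_T$, then $k+1>\upsilon_T^{-1}$, so $\hlam_{k+1}\le S\upsilon_T$. If $k=J_T$, then $\hlam_j-\hlam_{j+1}<\tau_T$ for all $j>k$. Adding $n=\lfloor\tau_T^{-1/2}\rfloor$ of these gaps gives
\[
\hlam_{k+1}\le n\tau_T+\hlam_{k+1+n}\le(1+S)\tau_T^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemls}
Let $y\in\HH$ and $\hb=\hA^\ast y$. Then
\begin{align}
\hq_y(\hb)+\hlam_k\|\hb\|^2&\le\hq_y(0),\label{eqzero}\\
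\hq_y(\hb)^{1/2}&\le\hq_y(b)^{1/2}+\hlam_{k+1}^{1/2}\|b\|\qquad\text{for all }b\in\HH.\label{eqfixed}
\end{align}
\end{lemma}

\begin{proof}
The case $\hC_{XX}=0$ is trivial. Otherwise, let $\Pi$ be the orthogonal projection onto $V=\spn\{\hat v_1,\dots,\hat v_k\}$. By \eqref{eqA}, $\hb$ lies in $V$ and solves the normal equation $\hC_{XX}\hb=\Pi\hC_{XY}^\ast y$. The sample version of \eqref{eqq} therefore gives
\[
\hq_y(v)=\hq_y(\hb)+\langle\hC_{XX}(v-\hb),v-\hb\rangle\ge\hq_y(\hb)+\hlam_k\|v-\hb\|^2\qquad\text{for }v\in V.
\]
Taking $v=0$ yields \eqref{eqzero}. Taking $v=\Pi b$ and using the triangle inequality in $\mathbb R^T$ yields
\[
\hq_y(\hb)^{1/2}\le\hq_y(\Pi b)^{1/2}\le\hq_y(b)^{1/2}+\langle\hC_{XX}(b-\Pi b),b-\Pi b\rangle^{1/2}.
\]
The last inner product is $\sum_{j>k}\hlam_j\langle b,\hat v_j\rangle^2\le\hlam_{k+1}\|b\|^2$, which proves \eqref{eqfixed}.
\end{proof}

\subsection{Proofs of the theoretical results}

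\begin{proof}[Proof of Proposition \ref{prop1}]
Substituting the factorization of $C_{XY}$ into \eqref{eqq} gives
\[
q_y(b)=\langle C_{\min}y,y\rangle+\|C_{XX}^{1/2}b-R_{XY}^\ast C_{YY}^{1/2}y\|^2 .
\]
The last term has infimum zero, since $\ran R_{XY}^\ast$ lies in $(\ker C_{XX})^\perp$, which is the closure of $\ran C_{XX}^{1/2}$. This proves the first claim. It follows that $C_{\min}\ge0$, so $\Sigma_{\min}=\tr C_{\min}=\sum_i\inf_bq_{e_i}(b)$.

Finally, $\EE\|Y_t-BX_t\|^2=\sum_iq_{e_i}(B^\ast e_i)\ge\Sigma_{\min}$. Since $\sum_iq_{e_i}(0)=\tr C_{YY}<\infty$, this bound is approached by taking $B^\ast e_i$ to be a near-minimizer of $q_{e_i}$ for $i\le m$ and zero for $i>m$, with $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
The assumptions give $\delta_T/\tau_T=O_p(T^{\gamma_1-1/2})$, so \eqref{eqweak} holds. Since $\hlam_1=\|\hC_{XX}\|_\infty\to_p\|C_{XX}\|_\infty>0$, Lemma \ref{lemelbow} shows that $\hlam_k\ge\tau_T$ with probability tending to one.

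\medskip\noindent\emph{One coordinate.} Fix a unit vector $y$ and let $\hb=\hA^\ast y$. Subtracting \eqref{eqq} from its sample version gives
\begin{equation}\label{eqdev}
|\hq_y(b)-q_y(b)|\le\delta_T(1+\|b\|)^2\qquad\text{simultaneously for all }b\in\HH.
\end{equation}
When $\hlam_k\ge\tau_T$, \eqref{eqzero} bounds $\delta_T\|\hb\|^2$ by $(\delta_T/\tau_T)\hq_y(0)$, which is $o_p(1)$. Hence \eqref{eqdev} at $b=\hb$ gives
\[
\hq_y(\hb)=q_y(\hb)+o_p(1)\ge\inf_bq_y(b)+o_p(1).
\]
On the other hand, \eqref{eqfixed}, \eqref{eqdev} and $\hlam_{k+1}\to_p0$ give $\hq_y(\hb)\le q_y(b)+o_p(1)$ for each fixed $b$. As $q_y(b)$ can be taken arbitrarily close to the infimum,
\begin{equation}\label{eqscalar}
\hq_y(\hA^\ast y)\to_p\inf_bq_y(b).
\end{equation}

\noindent\emph{Adding the coordinates.} Let $Z_{T,i}=|\hq_{e_i}(\hA^\ast e_i)-\inf_bq_{e_i}(b)|$. By \eqref{eqsum} and Proposition \ref{prop1}, it suffices to show that $\sum_iZ_{T,i}\to_p0$. For each $i$, \eqref{eqscalar} gives $\EE[1\wedge Z_{T,i}]\to0$, while \eqref{eqzero} gives
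\[
\EE Z_{T,i}\le\EE\,\hq_{e_i}(0)+q_{e_i}(0)=2\langle C_{YY}e_i,e_i\rangle .
\]
This bound is summable in $i$ and does not depend on $T$. By dominated convergence for series,
\begin{equation}\label{eqdct}
\EE\Big[1\wedge\sum_iZ_{T,i}\Big]\le\sum_i\EE[1\wedge Z_{T,i}]\to0,
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corgeneral}]
The preceding proof used only \eqref{eqk}, \eqref{eqweak} and $\upsilon_T\to0$. Let $P_m$ be the orthogonal projection onto $\spn\{e_i\}_{i\le m}$. By Proposition \ref{prop1}, \eqref{eqscalar} says that $\langle(\Sigma(\hA)-C_{\min})y,y\rangle\to_p0$ for each $y$. Polarization then gives $\|P_m(\Sigma(\hA)-C_{\min})P_m\|_{\SC}\to_p0$ for each fixed $m$.

For a nonnegative self-adjoint trace class $\Gamma$, write $\Gamma-P_m\Gamma P_m=(I-P_m)\Gamma+P_m\Gamma(I-P_m)$. Factoring $\Gamma=\Gamma^{1/2}\Gamma^{1/2}$ and using the Cauchy--Schwarz inequality for Hilbert--Schmidt operators, we obtain
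\[
\|\Gamma-P_m\Gamma P_m\|_{\SC}\le2\Big(\tr\Gamma\cdot\sum_{i>m}\langle\Gamma e_i,e_i\rangle\Big)^{1/2}.
\]
Now $0\le C_{\min}\le C_{YY}$, and $0\le\Sigma(\hA)\le\hC_{YY}$ by \eqref{eqzero}. For both $\Gamma=C_{\min}$ and $\Gamma=\Sigma(\hA)$, the right side thus has expectation at most $2(\tr C_{YY}\cdot\sum_{i>m}\langle C_{YY}e_i,e_i\rangle)^{1/2}$. This tends to zero as $m\to\infty$, uniformly in $T$, and the claim follows from the triangle and Markov inequalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corridge}]
The vector $\hb=(\hC_{XX}+\tau_TI)^{-1}\hC_{XY}^\ast y$ minimizes $\hq_y(b)+\tau_T\|b\|^2$ over $\HH$. Hence \eqref{eqzero} and \eqref{eqfixed} hold with $\tau_T$ in place of both $\hlam_k$ and $\hlam_{k+1}$. The proof of Theorem \ref{thmmain} uses no other property of the estimator.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cortarget}]
Let $Q=I-\widehat\Pi_Y$. The residual $Y_t-\widehat\Pi_Y\hA X_t$ is the orthogonal sum of $\widehat\Pi_Y(Y_t-\hA X_t)$ and $QY_t$. Therefore
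\[
\tr\Sigma(\widehat\Pi_Y\hA)-\tr\Sigma(\hA)=\tr\big(Q(\hC_{YY}-\Sigma(\hA))Q\big).
\]
Since $0\le\Sigma(\hA)\le\hC_{YY}$, this lies between $0$ and $\tr(Q\hC_{YY}Q)=\sum_i\|Q\hC_{YY}^{1/2}e_i\|^2$. The $i$-th term of this series has expectation at most $\langle C_{YY}e_i,e_i\rangle$. The term is also at most $\|Q\hC_{YY}Q\|_\infty\le\delta_T+\|QC_{YY}^{1/2}\|_\infty^2=o_p(1)$. As in \eqref{eqdct}, the series is $o_p(1)$, and the first assertion follows from Corollary \ref{corgeneral}.

If $\widehat\Pi_Y$ projects onto the span of the first $\ell_T$ eigenvectors of $\hC_{YY}$, then
\[
\|QC_{YY}^{1/2}\|_\infty^2\le\delta_T+\|Q\hC_{YY}Q\|_\infty\le\delta_T+\ell_T^{-1}\tr\hC_{YY}\to_p0.\qedhere
\]
\end{proof}

\end{document}
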